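# On When an Energy Harvesting Secondary User Should Listen: The Stability Region of Cognitive Cooperation with a Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cognitive network in which an energy harvesting secondary user (SU) can relay the packets of a primary user (PU), but must pay energy to listen to them. We ask at which battery levels it should listen. Data and energy arrivals are Bernoulli and sensing is perfect. Listening costs one energy packet, transmitting costs $m\ge1$ packets, and at most $B\ge m-1$ unspent packets are carried to the next slot. We determine the stability region over all causal policies, up to its boundary, for every such finite $B$. Stored energy never needs to be spent on listening: it is optimal either never to listen, or to listen only with a packet that would otherwise overflow. A straight line in the plane of arrival rates decides between these two rules. The line does not depend on the battery size, the harvesting rate, or the link from the PU to the SU. For $m=1$, an explicit generating function gives the boundary. If also the relay link is better than the direct link and the primary load lies in an explicit interval, the throughput lost to the finite battery decays exponentially in $B$, whereas the best fixed listening probability loses $\Theta(1/B)$.

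## I. Introduction

A secondary user that relays failed primary packets can shorten the busy periods of the PU and gain slots for its own traffic [1]. For an energy harvesting SU, this exchange is more delicate. Listening uses energy, and the busy periods that it shortens are also the periods in which the battery recharges. With a finite battery, the SU may therefore create idle slots that it has no energy to use.

El Shafie, Khattab, El-Keyi and Nafie [2] introduced a model in which both decoding and transmission draw on harvested energy. Their SU listens with a fixed probability $f$. They gave inner and outer bounds on the stability region for two energy queues: one with unlimited storage, and an M/D/1 queue in which a packet that is not used at once is lost. Related networks with unlimited storage were studied through dominant systems in [3], and through bounds under multipacket reception in [4]. Urgaonkar and Neely [5] optimized cooperation under an average power constraint, using the cycles of the primary queue as frames.

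Finite batteries have also been considered. The authors of [6] treated a rechargeable PU without relaying. The closest finite-battery work is that of Abd-Elmagid *et al.* [7], who optimized battery-dependent admission probabilities numerically. They do not charge listening to the battery, and their battery chain treats the activity of the PU as independent of the battery level. Moradian *et al.* [8] proved that a threshold policy which avoids energy overflow is throughput optimal for a wireless-powered relay. Their source is always backlogged and their relay has no traffic of its own, so it does not wait for idle periods. The effect of battery-aware control on large-battery decay rates was studied for a single node in [9].

We ask whether the SU of [2] should ever spend *stored* energy on listening. We keep the full interaction between the primary queue and the battery. For the Bernoulli model of Section II, our contributions are as follows.

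- We obtain matching outer and inner bounds on the stability region for every finite battery that allows a transmission. The outer bound covers policies that know all queue lengths. The inner bound is attained by two rules that never listen with stored energy.
- We show that one linear inequality in the arrival rates selects the correct rule.
- For equal listening and transmission costs, we compute the boundary explicitly. The case $B=0$ shows that the inner bound of [2] for the M/D/1 model is tight.
- For equal costs, a relay link better than the direct link, and an explicit interval of primary loads, we show that coming within $\varepsilon$ of the large-battery throughput takes a battery of size $\Theta(\log(1/\varepsilon))$. The protocol of [2] needs size $\Theta(1/\varepsilon)$.

Section II gives the model and Section III the results and proofs. Numerical values appear in Section IV, and Section V concludes.

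## II. System Model

The network is that of [2], with a finite battery. The PU has a queue $Q_{\rm p}$. The SU has its own queue $Q_{\rm s}$ and a relaying queue $Q_{\rm ps}$. The three buffers are unlimited, departures precede arrivals, and the initial state is fixed. Primary, secondary and energy packets arrive as Bernoulli processes with rates $\lambda,\lambda_{\rm s},e\in(0,1)$. We write $\bar x=1-x$.

The links are described by four probabilities:

- $p\in(0,1)$, that the primary destination decodes the PU;
- $q\in(0,\bar p\,]$, that the primary destination fails while a listening SU succeeds;
- $r\in(0,1]$, that the primary destination decodes the SU;
- $s\in(0,1]$, that the secondary destination decodes the SU.

The three arrival processes and the channel outcomes are mutually independent, and independent across slots.

At the start of slot $t$ the battery holds $K^t\in\{0,\dots,B\}$ packets, and $A^t\in\{0,1\}$ freshly harvested packets become available. As in [7], a fresh packet can be spent without first being stored. Listening costs one packet. Transmitting costs an integer number $m$ of packets, where $1\le m\le B+1$. The case considered in [2] is $m=1$.

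Let $L^t$ and $X^t$ indicate listening and transmitting. Then $L^t+mX^t\le K^t+A^t$ and
$$K^{t+1}=K^t+A^t-L^t-mX^t-Z^t ,$$
where $Z^t\ge0$ is the energy lost. Any excess over $B$ is lost. A general policy may discard more, for example by sending dummy packets. For $m=1$, the choice $B=0$ gives the M/D/1 model of [2], and $B=\infty$ gives its other model.

Sensing and feedback are perfect, and the medium is accessed as follows.

- A slot is *busy* if $Q_{\rm p}\neq0$. The PU then transmits, and the SU may listen. A packet decoded by the primary destination leaves the network. A packet decoded only by the SU moves to $Q_{\rm ps}$. Any other packet stays in $Q_{\rm p}$.
- A slot is *idle* if $Q_{\rm p}=0$, and $I^t$ indicates this event. The SU may then transmit one packet from $Q_{\rm s}$ or $Q_{\rm ps}$. The packet stays in its queue if the transmission fails.

A *policy* chooses $L^t$ and $X^t$, possibly at random, from the whole past, the current queue lengths and $A^t$. It does not know the current channel outcomes or data arrivals.

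We single out three rules. Each transmits in every idle slot in which it has data and enough energy, and discards no energy voluntarily. When both of its data queues are nonempty, it serves $Q_{\rm s}$ with an arbitrary fixed probability $\beta$. The rules differ in busy slots.

- The **deaf rule** never listens.
- The **overflow rule** listens exactly when $K^t+A^t=B+1$.
- The **$f$-rule**, which is the protocol of [2], listens with probability $f$ whenever $K^t+A^t\ge1$.

## III. Stability Analysis of the System

*Definition:* A policy is *stable* if every data queue $Q$ satisfies
$$\lim_{x\to\infty}\liminf_{t\to\infty}\Pr\{Q^t<x\}=1 .$$

The battery enters the stability region through a single number, which is defined in the network *without* cooperation. Start the primary queue with $n$ packets and give it no help. Let $H_n$ be the number of energy packets harvested before its first idle slot. Thus $H_0=0$, and $H_n=\infty$ if the queue never empties. Let $H$ equal $0$ with probability $\bar\lambda$ and $H_1$ with probability $\lambda$. This is the harvest strictly between two consecutive idle slots.

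Consider the chain on $\{0,\dots,B\}$ with transitions
$$k\ \longmapsto\ \min\big\{B,\ k+A-m\mathbf 1\{k+A\ge m\}+H\big\},\tag{1}$$
where $A$ is Bernoulli with mean $e$ and independent of $H$. This is a finite dam of the kind studied by Moran [10]. It can jump to $B$ from every state, so it has a unique stationary law $\pi$, to which it converges geometrically. Define
$$\theta=\theta_B=\sum_{k=0}^B\pi_k\Pr\{k+A\ge m\}>0 .$$
This number depends only on $\lambda,p,e,m$ and $B$. It is defined even when $\lambda\ge p$. Put
$$g_{\rm D}=\theta\Big(1-\frac{\lambda}{p}\Big),\qquad \nu=\frac{q(r\theta-p)}{r(p+mq\theta)},\qquad g_{\rm O}=g_{\rm D}+\nu\,(e-mg_{\rm D}),\tag{2}$$
and
$$g_B=\begin{cases}g_{\rm D},& r\theta_B\le p,\\ g_{\rm O},& r\theta_B>p.\end{cases}$$

**Theorem 1.** *Let $B$ be finite and $1\le m\le B+1$. The deaf rule is stable if $\lambda_{\rm s}<sg_{\rm D}$, and the overflow rule is stable if $\lambda_{\rm s}<sg_{\rm O}$. No policy is stable if $\lambda_{\rm s}>sg_B$. Hence, up to its boundary, the stability region is $\{(\lambda,\lambda_{\rm s}):\lambda_{\rm s}<sg_B\}$.*

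The SU does not need to compute $\theta_B$ to choose its rule.

**Corollary 1.** *In the setting of Theorem 1, suppose $\lambda_{\rm s}<sg_B$. If*
$$\lambda+\frac rs\,\lambda_{\rm s}<p,\tag{3}$$
*then the deaf rule is stable. Otherwise the overflow rule is stable.*

In the proofs, $y=\lambda_{\rm s}/s$. We write $\mathcal E_t$ for expectation given the history before slot $t$, which does not include $A^t$. For a process $W$ we put $\Delta W=W^{t+1}-W^t$, and we usually omit the superscript $t$.

### A. A bound on the service rate of the secondary queues

The main step is to show that no policy can transmit in more than a fraction $\theta$ of the idle slots. Listening at overflow does not reduce this fraction, because it shortens only busy periods that will end with a full battery anyway. We express these facts through a relative value function, in the sense of average-reward dynamic programming [11].

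**Lemma 1.** *There is a bounded function $\psi(n,k)$ such that, under every policy,*
$$\mathcal E_t\big[X+\Delta\psi(Q_{\rm p},K)\big]\le\theta I.\tag{4}$$
*Under the deaf and overflow rules, equality holds unless all three data queues are empty.*

*Proof.* Call a function $v$ on an interval of integers *regular* if $0\le v(k')-v(k)\le1$ whenever $0\le k'-k\le m$. For regular $v$ on $\{0,\dots,B\}$ and integers $x\ge0$, define
$$\tilde v(x)=\mathcal E\,v(\min\{B,x+H\}),\qquad F(x)=\begin{cases}\tilde v(x),&x<m,\\ 1+\tilde v(x-m),&x\ge m,\end{cases}$$
and let $Tv(k)=\mathcal E F(k+A)$.

The function $\tilde v$ is regular. To see that $F$ is regular, only the case $x<m\le x'\le x+m$ needs checking. There
$$F(x')-F(x)=1-\big(\tilde v(x)-\tilde v(x'-m)\big)\in[0,1].$$
Hence $T$ preserves regularity.

The value $T^\ell0(k)$ is the expected number of steps, among the first $\ell$ steps of (1) started at $k$, in which energy is spent. By geometric convergence, $T^\ell0-\ell\theta$ tends to a regular function $v$ with $Tv=v+\theta$. Fix this $v$, and for all $n,k\ge0$ set
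$$\psi(n,k)=\mathcal E\,v(\min\{B,k+H_n\}).$$
The primary queue falls by at most one packet per slot, so $H_n$ is stochastically nondecreasing in $n$. Therefore $\psi$ is nondecreasing in both arguments. Moreover, $\psi(n,k)=v(B)$ for every $n$ when $k\ge B$.

*Busy slots.* Let $(Q_{\rm p},K)=(n,k)$ with $n\ge1$. Let $n'$ be the next primary queue length that would result without listening, for the same arrival and direct-link outcome. Conditioning on the first slot in the definition of $H_n$ gives
$$\psi(n,k)=\mathcal E_t\,\psi(n',k+A).$$
Under any policy, $Q_{\rm p}^{t+1}\le n'$ and $K^{t+1}\le k+A$. Hence
$$\psi(Q_{\rm p}^{t+1},K^{t+1})\le\psi(n',k+A),$$
which gives (4). Under the two rules, this last inequality is an equality. Indeed, if the SU does not listen, the new state is $(n',\min\{B,k+A\})$. If it listens, then $K^{t+1}=B$ and both sides equal $v(B)$.

*Idle slots.* Let $K=k$ and $x=k+A$. Given $A$ and $X$, the expected next value of $\psi$ is at most $\tilde v(x-mX)$. Regularity gives $X+\tilde v(x-mX)\le F(x)$. Thus the left side of (4) is at most $Tv(k)-v(k)=\theta$. Both estimates are equalities if the SU transmits whenever $x\ge m$ and discards nothing voluntarily. ∎

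Next let $V=Q_{\rm ps}/r+Q_{\rm s}/s$. Each transmission lowers $V$ by one on average, whichever queue is served. Hence
$$\begin{aligned}
\mathcal E_t\Delta V&=y+\mathcal E_t[(q/r)L-X],\\
\mathcal E_t\Delta Q_{\rm p}&=\lambda-p+pI-q\,\mathcal E_tL,\\
\mathcal E_t\Delta K&=e-\mathcal E_t[L+mX+Z].
\end{aligned}\tag{5}$$
For $c\in\{0,\nu\}$, define
$$\Phi_c=V+(1-mc)\Big(\frac\theta pQ_{\rm p}-\psi(Q_{\rm p},K)\Big)-cK .$$
The factor $1-mc$ is positive, since
$$1-m\nu=\frac{p(r+mq)}{r(p+mq\theta)} .$$
When we combine (4) and (5), the terms in $I$ and $X$ cancel. The coefficient of $L$ is
$$\frac qr-(1-mc)\frac{q\theta}p+c=\Big(1+\frac{mq\theta}p\Big)(c-\nu).$$
Therefore
$$\mathcal E_t\Delta\Phi_c\ \ge\ y-g_{\rm D}-c(e-mg_{\rm D})+\Big(1+\frac{mq\theta}p\Big)(c-\nu)\,\mathcal E_tL+c\,\mathcal E_tZ,\tag{6}$$
with equality whenever (4) is an equality.

### B. Outer bound on the stability region

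Take $c=\max\{\nu,0\}$. The last two terms of (6) are then nonnegative, and $g_{\rm D}+c(e-mg_{\rm D})=g_B$. Every policy thus satisfies
$$\mathcal E\Phi_c^t\ge\Phi_c^0+t(y-g_B).$$
Under a stable policy, $Q^t/t\to0$ in probability for each data queue. Since $Q^t\le Q^0+t$, the convergence also holds in mean. Hence $\mathcal E\Phi_c^t=o(t)$, and $y\le g_B$.

### C. Inner bound on the stability region

Under each of the three rules, $(Q_{\rm p},Q_{\rm ps},Q_{\rm s},K)$ is a Markov chain with finitely many transitions from each state. Let $S$ be the finite set of states in which all data queues are empty.

We use Foster's criterion [12]: if a function that is bounded below has drift at most a negative constant outside $S$, and finite drift on $S$, then $S$ is reached from every state in finite mean time. From every state of $S$, our chain can reach the state with empty data queues and a full battery, and that state has a self-loop. The criterion therefore makes that state positive recurrent, aperiodic and almost surely reached. The chain then converges in distribution, so the rule is stable.

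Each $\Phi_c$ is bounded below. Under the deaf rule $L=0$, so the drift of $\Phi_0$ outside $S$ equals $y-g_{\rm D}$.

Under the overflow rule, $Z=0$ outside $S$. Indeed, whenever $K+A=B+1$, the SU listens if the slot is busy and transmits if it is idle. The drift of $\Phi_\nu$ outside $S$ therefore equals $y-g_{\rm O}$. Foster's criterion completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Suppose (3) holds, that is, $y<(p-\lambda)/r$. If $r\theta\le p$, then $y<g_B=g_{\rm D}$. If $r\theta>p$, then $g_{\rm D}>(p-\lambda)/r>y$. In both cases the deaf rule is stable.

Suppose (3) fails. If $r\theta\le p$, then $0<y<g_{\rm D}$ would force $\lambda<p$ and $y<g_{\rm D}\le(p-\lambda)/r$, a contradiction. Hence $g_B=g_{\rm O}$, and the overflow rule is stable. ∎

For $\lambda<p$, formula (2) has a simple meaning. A backlogged deaf SU transmits at rate $g_{\rm D}$ and loses energy to overflow at rate $e-mg_{\rm D}>0$. Listening at overflow changes its net rate by $\nu$ times this lost energy. Cooperation thus helps exactly when $r\theta_B>p$. A relay link that is better than the direct link is not enough.

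### D. Computation of the boundary

**Theorem 2.** *Let $m=1$. Put $\alpha(z)=\bar e+ez$, $\omega(z)=1+(\bar p-\lambda)\alpha(z)$, and*
$$\phi(z)=\frac{2\bar\lambda}{\omega(z)+\sqrt{\omega(z)^2-4\bar\lambda\bar p\,\alpha(z)}} .$$
*Then, near $z=0$,*
$$\sum_{B\ge0}\frac{z^B}{1-\theta_B}=\frac{\phi(z)}{\alpha(z)\phi(z)-z}.\tag{7}$$
*If also $\lambda>p\bar e$, then*
$$\rho=\frac{\bar e\,\bar\lambda}{e\lambda+\bar e\,\bar p}<1,$$
*and $\rho^{-B}(1-\theta_B)$ is nonincreasing in $B$, starts at $\bar e$, and has a positive limit.*

*Proof.* For $0\le z<1$, let $h(z)=\mathcal Ez^{H_1}$, with $z^\infty=0$. Since $H_2$ is a sum of two independent copies of $H_1$, conditioning on the first slot gives
$$h=\alpha\,(p+\bar ph)(\bar\lambda+\lambda h).$$
It follows that $\mathcal Ez^H=\bar\lambda+\lambda h$ is a root of
$$P_z(x)=\bar p\alpha x^2-\omega x+\bar\lambda .$$
We have $P_z(0)>0$ and $P_z(1)=\lambda(\alpha-1)<0$. Only the smaller root lies in $[0,1]$, so $\mathcal Ez^H=\phi(z)$.

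For $k<B$, the balance equation of (1) at $k$ is
$$\pi_k=\sum_{\ell=0}^{k+1}\pi_\ell\Pr\{(\ell+A-1)^++H=k\}.$$
It does not involve $B$, and the coefficient of $\pi_{k+1}$ is $\bar e\phi(0)>0$. As usual for finite dams [10], it follows that $\pi_k=\pi_0a_k$ for $k\le B$, where $a_0=1$ and the sequence $(a_k)$ does not depend on $B$. The formal series $\Pi(z)=\sum_ka_kz^k$ satisfies $\Pi=\phi\,[1+(\Pi-1)\alpha/z]$, so
$$\Pi=\frac{\bar e(1-z)\phi}{\alpha\phi-z}.$$
Since $1-\theta_B=\bar e\pi_0=\bar e/(a_0+\dots+a_B)$, this proves (7).

Now let $\lambda>p\bar e$, which is equivalent to $\rho<1$. Expanding gives
$$\alpha P_z(z/\alpha)=(1-z)\big(\bar e\bar\lambda-(e\lambda+\bar e\bar p)z\big).$$
Thus $\rho/\alpha(\rho)\in(0,1)$ is a root of $P_\rho$, and it equals $\phi(\rho)$. The function $G=\alpha\phi$ therefore satisfies $G(\rho)=\rho$. It is strictly convex and at most one on $[0,1)$, so $G'(\rho)<1$.

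The series $R(z)=(G(z)-\rho)/(z-\rho)$ has nonnegative coefficients, and $R(\rho)=G'(\rho)<1$. Hence $\phi/(1-R)=\sum_kd_kz^k$ has nonnegative coefficients and converges at $\rho$. Since $G-z=(\rho-z)(1-R)$, equation (7) yields
$$\frac{\rho^{B+1}}{1-\theta_B}=\sum_{k=0}^Bd_k\rho^k .$$
The right side is nondecreasing and bounded. Finally, $\theta_0=e$. ∎

For $B=0$, Theorem 1 gives the triangle
$$\frac{\lambda_{\rm s}}{se}+\lambda\min\Big\{\frac1p,\ \frac{r+q}{r(p+qe)}\Big\}<1 .$$
After optimization over $\beta$, the inner bound of [2] for the M/D/1 model is $se[1-\lambda(1+fq/r)/(p+fqe)]$. Its maximum is attained at $f=0$ or $f=1$ and gives the same triangle. That bound is therefore tight.

### E. The cost of listening with a fixed probability

In this subsection we assume
$$m=1,\qquad r>p,\qquad p\bar e<\lambda<p+\frac{qe(r-p)}{r+q}.\tag{8}$$
By Theorem 2, $\theta_B\to1$. For large $B$ we thus have $r\theta_B>p$, and (2) can be rewritten as
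$$g_B=\Big(1+\frac qr\Big)\frac{\theta_B\,(p+qe-\lambda)}{p+q\theta_B}-\frac{qe}r.\tag{9}$$
Let $g_\infty$ be the value of (9) at $\theta_B=1$. It is the benchmark given by conservation of slots and energy, and it is positive by (8).

Let $\hat g_B$ be the supremum of $\lambda_{\rm s}/s$ over the rates at which some $f$-rule is stable. The parameters $f$ and $\beta$ may depend on $B$ and on all the rates.

**Theorem 3.** *Under (8), with the other parameters fixed and $B\to\infty$,*
$$g_\infty-g_B=\Theta(\rho^B),\qquad g_\infty-\hat g_B=\Theta(1/B).$$

*Proof.* The right side of (9) has a positive derivative in $\theta_B$ at one, so the first claim follows from Theorem 2.

For the second claim, consider an $f$-rule with $B$ large. Below, $C$ denotes positive constants that depend only on $\lambda,e,p,q,r$. Let $Y=I-X$ indicate an unused idle slot, and let $J$ indicate a busy slot with $K+A=0$.

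*Step 1: three drifts.* Put $\nu_\infty=q(r-p)/(r(p+q))\in(0,1)$ and
$$\Phi=V+\frac{1-\nu_\infty}pQ_{\rm p}-\nu_\infty K .$$
From (5),
$$\mathcal E_t\Delta\Phi=y-g_\infty+\mathcal E_t[(1-\nu_\infty)Y+\nu_\infty Z].\tag{10}$$

Next put
$$\gamma=\frac{\bar e}\lambda,\qquad b=1+\gamma q,\qquad f^*=\frac{\lambda-p\bar e}{\lambda+q\bar e},\qquad M=K+\gamma Q_{\rm p}.$$
Since $\mathcal E_tL=f(1-I-\mathcal E_tJ)$, equation (5) gives
$$\mathcal E_t\Delta M=b(f^*-f)(1-I)+\mathcal E_t[Y+bfJ-Z].\tag{11}$$

Because $p\bar e<\lambda<p+qe$, we have $0<f^*<e$ and
$$p+qf^*-\lambda=\frac{\lambda(p+qe-\lambda)}{\lambda+q\bar e}>0 .$$
Fix $f_0\in(0,f^*)$ with $\eta=(p+qf_0-\lambda)/2>0$. Let $\zeta=f_0\bar e/(e\bar f_0)<1$, and define
$$N=Q_{\rm p}+\frac{q\zeta^{K+1}}{1-\zeta}.$$
In a busy slot with $K=k$, including $k=0$, the drift of $N$ is
$$\big[\lambda-p-qf+q\zeta^k(f\bar e-e\bar f\zeta)\big]+qe\bar f\zeta^{B+1}\mathbf 1\{k=B\}.$$
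The bracket decreases in $f$ and equals $-2\eta$ at $f_0$. For large $B$, therefore,
$$\mathcal E_t\Delta N\le-\eta\quad\text{in every busy slot, for all } f\ge f_0.\tag{12}$$
The increments of $M$ and $N$ are bounded uniformly in $B$ and $f$.

*Step 2: the loss is $O(1/B)$.* Take $f=f^*$ and a state outside $S$. Then $Y=1$ requires $M=0$, $Z=1$ requires $M\ge B$, and $J=1$ requires $M=\gamma Q_{\rm p}$. By (11),
$$\mathcal E_t\Delta\big[(M-B/2)^2\big]\le-B\,\mathcal E_t[Y+Z]+2b\gamma Q_{\rm p}+C .$$
By (12), and because $N$ is bounded in idle slots,
$$\mathcal E_t\Delta[N^2]\le-2\eta Q_{\rm p}+C .$$
Together with (10), these show that
$$\Phi+\frac1B\Big[(M-B/2)^2+\frac{b\gamma}\eta N^2\Big]$$
has drift at most $y-g_\infty+C/B$ outside $S$. This function is bounded below. Foster's criterion gives $\hat g_B\ge g_\infty-C/B$.

*Step 3: the loss is $\Omega(1/B)$.* Suppose that an $f$-rule is stable. The laws of its chain are then tight, so their time averages have a stationary limit point. We work under this stationary law. Write
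$$u=\mathcal EI,\qquad i=\mathcal EY,\qquad j=\mathcal EJ,\qquad w=\mathcal EZ .$$
A stationary process with bounded increments has mean increment zero. Hence (10), (11) and (5) give
$$g_\infty-y=(1-\nu_\infty)i+\nu_\infty w,\tag{13}$$
$$b(f^*-f)(1-u)=w-i-bfj,\tag{14}$$
$$(p+q)u=p+qe-\lambda+q(i-w).\tag{15}$$
By (13), it suffices to prove $i+w\ge1/(CB)$.

A primary arrival makes the next slot busy, so $1-u\ge\lambda$. If $f<f_0$, then (14) gives $w\ge b(f^*-f_0)\lambda$, which is enough. Assume from now on that $f\ge f_0$. Put $\delta=i+j+w$ and $u_k=\Pr\{Q_{\rm p}=0,K=k\}$. We need three estimates.

First, (11) and (14) imply $\mathcal E|\mathcal E_t\Delta M|\le2b\delta$. By Jensen's inequality, the drift of $|M-k|$ is always at least $-|\mathcal E_t\Delta M|$. When $(Q_{\rm p},K)=(0,k)$, this drift is at least $\gamma e\lambda$. The reason is that $M=k$, and a harvest together with a primary arrival raises $M$ by at least $\gamma$. The mean drift of $|M-k|$ is zero, so
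$$u_k\le C\delta\qquad(0\le k\le B).\tag{16}$$

Second, start from $(Q_{\rm p},K)=(0,k)$. If there is no harvest and no primary arrival for $k+1$ slots, then all these slots are idle and at least one is unused. By stationarity,
$$(\bar e\bar\lambda)^{k+1}u_k\le(k+1)\,i.\tag{17}$$

Third, let $\tau$ be the number of consecutive busy slots that follow an idle slot. By (12), the primary queue empties almost surely from every state. By (12) and Azuma's inequality, $\tau$ has an exponential tail, uniformly in $B$, $f$ and the starting state. If the idle slot has $K=k$, then $J=1$ cannot occur before the $k$th of these busy slots. The expected number of such occurrences is therefore at most
$$\mathcal E[\tau\mathbf 1\{\tau\ge k\}]\le C\sigma^k$$
for a constant $\sigma<1$. Assigning each busy slot to the last idle slot before it gives
$$j\le C\sum_{k=0}^B\sigma^ku_k.\tag{18}$$

By (16), we can choose a constant $k_0$ such that the terms with $k\ge k_0$ contribute at most $\delta/2$ to the right side of (18). By (17), the other terms contribute at most $Ci$. Thus $j\le Ci+\delta/2$, and hence $\delta\le C(i+w)$. Summing (16) over $k$ and using (15), we obtain
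$$0<\frac{p+qe-\lambda}{p+q}\le u+w\le C(B+1)(i+w).$$
This is the required bound. ∎

## IV. Numerical Results

We take $p=0.6$, $q=0.36$, $r=0.9$ and $s=0.8$, which is one of the channel settings used in [2], together with $e=0.5$ and $m=1$. Table I is obtained from (2) and (7).

**Table I.** The boundary value $sg_B$ of the secondary arrival rate. The value $sg_{\rm D}$ without cooperation is in parentheses.

| $\lambda$ | $B=0$ | $B=1$ | $B=2$ | $B=4$ | $B\to\infty$ | $\rho$ |
|---|---|---|---|---|---|---|
| 0.4 | 0.133 (0.133) | 0.201 (0.195) | 0.233 (0.221) | 0.260 (0.245) | 0.283 (0.267) | 3/4 |
| 0.5 | 0.067 (0.067) | 0.119 (0.105) | 0.143 (0.119) | 0.160 (0.129) | 0.167 (0.133) | 5/9 |
| 0.6 | 0 (0) | 0.027 (0) | 0.041 (0) | 0.049 (0) | 0.050 (0) | 2/5 |

Since $re<p$, cooperation is useless here when there is no storage. Room for a single packet makes it useful at all three loads, although that stored packet is never spent on listening. At $\lambda=0.5$, a cooperating SU with $B=2$ supports more traffic than a deaf SU with any battery.

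For $B=1$, equation (7) gives $1/(1-\theta_1)=4/\phi(0)-2$. The optimal rule changes at $\lambda=0.28$, where $\phi(0)=4/5$ and $\theta_1=2/3=p/r$. At this point the slope of the boundary jumps upward, from about $-0.65$ to about $-0.62$. The stability region can therefore fail to be convex, even though all causal policies are allowed.

## V. Conclusions

For one PU and one SU with Bernoulli arrivals, we have determined the finite-battery stability region up to its boundary. Cooperation cannot raise the fraction of idle slots that the SU is able to use, and listening only at overflow does not lower it. As a result, the interacting queues reduce to one finite dam, and a single line in the rate plane decides whether to cooperate. Under (8), the overflow rule approaches the large-battery limit exponentially fast, while the best fixed listening probability approaches it at rate $1/B$.

The proof uses the independence of the harvest across slots, and the fact that one listening slot can absorb a whole slot's harvest. Correlated harvesting and batch energy arrivals are not covered.

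## References

[1] O. Simeone, Y. Bar-Ness, and U. Spagnolini, "Stable throughput of cognitive radios with and without relaying capability," *IEEE Trans. Commun.*, vol. 55, no. 12, pp. 2351–2360, 2007.

[2] A. El Shafie, T. Khattab, A. El-Keyi, and M. Nafie, "On the coexistence of a primary user with an energy harvesting secondary user: A case of cognitive cooperation," arXiv:1307.4744.

[3] R. Amer, A. A. El-Sherif, H. Ebrahim, and A. Mokhtar, "Cooperative cognitive radio network with energy harvesting: Stability analysis," arXiv:1509.04110.

[4] A. El Shafie, T. Khattab, and H. V. Poor, "Maximum throughput of a cooperative energy harvesting cognitive radio user," arXiv:1401.3387.

[5] R. Urgaonkar and M. J. Neely, "Opportunistic cooperation in cognitive femtocell networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 3, 2012.

[6] N. Pappas, J. Jeon, A. Ephremides, and A. Traganitis, "Optimal utilization of a cognitive shared channel with a rechargeable primary source node," *J. Commun. Netw.*, vol. 14, no. 2, pp. 162–168, 2012.

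[7] M. A. Abd-Elmagid, T. ElBatt, K. G. Seddik, and O. Ercetin, "Stable throughput of cooperative cognitive networks with energy harvesting: Finite relay buffer and finite battery capacity," arXiv:1707.09681.

[8] M. Moradian, F. Ashtiani, and Y. J. Zhang, "Optimal relaying in energy harvesting wireless networks with wireless-powered relays," arXiv:1706.01057.

[9] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[10] P. A. P. Moran, *The Theory of Storage*. Methuen, 1959.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993, ch. 11.
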